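\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\turn}{\mathit{turn}}
\newcommand{\spe}{\mathit{SPE}}
\newcommand{\HB}{\hfill$\Box$}

\title{Subgame Perfect Equilibria in Well-Founded Games:\\
A Direct Proof of the Recursive Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Simon characterized the subgame perfect equilibria of a well-founded
extensive game with perfect information in terms of those of the subgames
that follow the first move. Their proof rests on the one deviation property,
which they establish by transfinite induction. We derive the
characterization from the definitions in a few lines, without induction and
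without auxiliary lemmas. The published formula needs a small repair, since
it can fail when a maximum is not attained. We prove the repaired formula
for all well-founded games, and the published one in every case in which it
is true.
\end{abstract}

\section{Introduction}

Extensive games with perfect information are usually solved by solving the
games that remain after the first move and then letting the first player
choose among the results. Apt and Simon \cite{AS21} examined this principle
for \emph{well-founded} games. In these games every play ends, but a player
may have infinitely many actions and the lengths of the plays need not be
bounded. Their main result, \cite[Theorem~8]{AS21}, describes the subgame
perfect equilibria of such a game. Each consists of a subgame perfect
equilibrium after every possible first move, together with a first move that
is optimal given these equilibria.

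The proof in \cite{AS21} has three stages. First the one deviation property
is established, by transfinite induction on the rank of the game tree and a
case analysis of how two plays diverge. Next this property is applied both
to the game and to its subgames, which yields a condition at the root.
Finally this condition is turned into a formula for the set of equilibria.

The purpose of this paper is to show that the first two stages can be
replaced by two inequalities. Suppose that an equilibrium is played after
every first move. A player who deviates then loses nothing by undoing all
his changes below the root. If the prescribed first move is optimal, he
loses nothing by undoing his change at the root as well. The resulting proof
uses no ordinals, no induction and no one deviation property. It remains
valid for games with infinite plays, for which that property is false in
general.

One point about the statement has to be made explicit. The formula printed
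in \cite{AS21} refers to functions that select an optimal first move for
\emph{every} family of equilibria in the subgames. If one family admits no
optimal move, there are no such functions and the formula returns the empty
set, even when other families do yield equilibria. This happens already in
the Ultimatum game. We therefore treat each family separately, which agrees
with the condition at the root in \cite[Corollary~7]{AS21}, and then
determine exactly when the printed formula holds.

The two inequalities are not new. They are the case of a single move of
Kuhn's \cite{Kuh53} composition of equilibria of subgames with an
equilibrium of the remaining game. They also form the inductive step in
proofs that backward induction in a finite game yields a Nash equilibrium, a
result formalized by Vestergaard \cite{Ves06} and Le~Roux \cite{LeR07}. Our
contribution is the observation that this step, taken out of the induction,
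is all that the characterization requires. The other routes known to us pass
through a larger theorem. The later tutorial \cite{AS22} again obtains the
condition at the root from the one deviation property, for which see also
\cite{OR94}. Versions of this property for games with infinite plays are
proved, under additional assumptions on the preferences, in \cite{AR17} and
\cite{Str23}. Kaminski \cite{Kam19} identifies the subgame perfect
equilibria in pure strategies with the solutions of a generalized backward
induction, in an axiomatic framework that admits imperfect information and
infinite plays. We use none of these results.

Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:spe}
we prove the characterization (Theorem~\ref{thm:main}) and compare it with
the printed formula. In the rest of that section and in
Section~\ref{sec:win} we recover from it the one deviation property and the
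other theorems of \cite{AS21}.

\section{Preliminaries on extensive games}
\label{sec:prelim}

An \bfe{extensive game} $G$ (with perfect information) for the players
$1,\ldots,n$ is given by
\begin{itemize}
\item a rooted tree $T$, with the root $v$ and the set of leaves $Z$,
\item a player $\turn(u)$ for each non-leaf node $u$,
\item a payoff function $p_j: Z \to \mathbb{R}$ for each player $j$.
\end{itemize}
We write $C(u)$ for the set of children of a node $u$. It can have any
cardinality. The game is \bfe{well-founded} if $T$ has no infinite path,
which we assume unless stated otherwise.

\begin{example} \label{exa:ultimatum}
In the \bfe{Ultimatum game}, as presented in \cite{AS21}, player 1 claims a
real number $x \in [0,100]$ and player 2 responds. Acceptance leads to the
payoffs $(x,100-x)$ and rejection to the payoffs $(0,0)$. \HB
\end{example}

A \bfe{strategy} of player $j$ selects a child of each node at which $j$
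moves. So a \bfe{joint strategy} is a function $s$ with $s(u) \in C(u)$ for
all non-leaf nodes $u$. Following $s$ from the root we arrive at a leaf. We
write $p_j(s)$ for the payoff of player $j$ at this leaf and call
$p(s) := (p_1(s),\ldots,p_n(s))$ the \bfe{outcome} of $s$.

A \bfe{$j$-deviation} of $s$ is a joint strategy that agrees with $s$ at all
nodes of the players other than $j$. We call $s$ a \bfe{Nash equilibrium} if
$p_j(r) \leq p_j(s)$ for every player $j$ and every $j$-deviation $r$ of $s$.

The \bfe{subgame} $G^w$ is the restriction of $G$ to the subtree rooted at
the node $w$, and $s^w$ is the restriction of $s$ to this subtree. We call
$s$ a \bfe{subgame perfect equilibrium} if $s^w$ is a Nash equilibrium in
$G^w$ for every node $w$. The set of these equilibria is denoted by
$\spe(G)$. If $v$ is a leaf, the only joint strategy is the empty function,
and it belongs to $\spe(G)$.

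If $v$ is not a leaf, we write a joint strategy $s$ as the pair $(x,t)$ made
of its first move $x = s(v)$ and the family $t = (t^w)_{w \in C(v)}$ of its
restrictions $t^w = s^w$. Any child $x$ of $v$ and any family $t$ of joint
strategies in these subgames form such a pair. The play of $(x,t)$ goes to
$x$ and then follows $t^x$, so
\begin{equation} \label{eq:first}
p(x,t) = p(t^x).
\end{equation}

\section{Subgame perfect equilibria in well-founded games}
\label{sec:spe}

For a game whose root $v$ is not a leaf let $i := \turn(v)$ and put
\[
U := \prod_{w \in C(v)} \spe(G^w), \qquad
M(t) := \{x \in C(v) \mid p_i(t^y) \leq p_i(t^x)
\text{ for all } y \in C(v)\}.
\]
So $M(t) = \mathrm{argmax}_{w \in C(v)}\, p_i(t^w)$ is the possibly empty
set of first moves that are optimal given $t$.

\begin{theorem} \label{thm:main}
For every well-founded extensive game $G$ whose root is not a leaf,
\[
\spe(G) = \{(x,t) \mid t \in U,\ x \in M(t)\}.
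\]
\end{theorem}

\begin{proof}
The nodes other than $v$ are exactly the nodes of the subgames $G^w$ with
$w \in C(v)$. So by definition $s = (x,t)$ is subgame perfect iff $t \in U$
and $s$ is a Nash equilibrium in $G$. It remains to show that, for
$t \in U$, $s$ is a Nash equilibrium iff $x \in M(t)$.

\medskip\noindent
($\Rightarrow$) For each $y \in C(v)$ the pair $(y,t)$ is an $i$-deviation
of $s$, so $p_i(t^y) \leq p_i(t^x)$ by (\ref{eq:first}).

\medskip\noindent
($\Leftarrow$) Let $r$ be a $j$-deviation of $s$ and let $y := r(v)$. Then
\[
p_j(r) = p_j(r^y) \leq p_j(t^y) \leq p_j(t^x) = p_j(s).
\]
The equalities are instances of (\ref{eq:first}). The first inequality holds
because $r^y$ is a $j$-deviation of $t^y$, which is a Nash equilibrium in
$G^y$. The second is trivial if $y = x$. Otherwise $r$ differs from $s$ at
the root, so $j = i$ and it holds because $x \in M(t)$.
\end{proof}

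We now turn to the way this result is printed in \cite[Theorem~8]{AS21}. For
a root that is not a leaf it reads $\spe(G) = [F,U]$, where
\[
F := \{f: U \to C(v) \mid f(t) \in M(t) \text{ for all } t \in U\}, \qquad
[F,U] := \{(f(t),t) \mid f \in F,\ t \in U\}.
\]

\begin{corollary} \label{cor:printed}
Let $G$ be a well-founded extensive game whose root is not a leaf. If
$M(t) \neq \emptyset$ for all $t \in U$, then $\spe(G) = [F,U]$. Otherwise
this equality holds iff $\spe(G) = \emptyset$.
\end{corollary}

\begin{proof}
In the first case $F \neq \emptyset$ by the axiom of choice, and the value
of a function from $F$ at a given $t$ can be reset to any element of $M(t)$.
So $[F,U]$ is the set described in Theorem~\ref{thm:main}. In the second
case $F$ is empty, and hence so is $[F,U]$.
\end{proof}

The second case does occur in games that have a subgame perfect equilibrium.

\begin{example}
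In the game from Example~\ref{exa:ultimatum} player 2 strictly prefers to
accept each claim $x < 100$ and is indifferent about the claim $100$. So
$U = \{a,b\}$, where $a$ accepts all claims and $b$ rejects only $100$. We
have $M(a) = \{100\}$. Against $b$ the payoffs available to player 1 form
the interval $[0,100)$, so $M(b) = \emptyset$. Hence
$\spe(G) = \{(100,a)\}$, whereas $[F,U] = \emptyset$. \HB
\end{example}

To repair the printed formula it suffices to take
$\{t \in U \mid M(t) \neq \emptyset\}$ in place of $U$ in the definitions of
$F$ and $[F,U]$. By the proof of Corollary~\ref{cor:printed} the formula
then says the same as Theorem~\ref{thm:main}.

In the proof of Theorem~\ref{thm:main} well-foundedness served only to
ensure that outcomes are defined. Suppose that infinite plays are allowed,
that payoffs are assigned to all plays, and that a play of $G^w$ is
evaluated by prefixing it with the path from $v$ to $w$. Then
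(\ref{eq:first}) still holds and the proof applies word for word. The
following standard example, see, e.g., \cite[Section~2.4]{Str23}, shows that
the proof through the one deviation property does not extend in this way.

\begin{example}
A single player repeatedly decides whether to stop. He receives $0$ if he
ever stops and $1$ if he never does. In no subgame can the strategy `always
stop' be improved by a change at one node. Yet it is not a Nash
equilibrium. \HB
\end{example}

Well-foundedness matters once Theorem~\ref{thm:main} is applied repeatedly.
It justifies \bfe{induction on the nodes}: a property that holds at a node
whenever it holds at all its children, holds at every node. Indeed, a node
at which it fails has a child at which it fails, and this yields an infinite
path. The next two corollaries recover in this way Lemma~6 and Corollaries 9
and 10 of \cite{AS21}.

\begin{corollary}[One deviation property] \label{cor:one}
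A joint strategy $s$ in a well-founded extensive game is a subgame perfect
equilibrium iff for each non-leaf node $u$ the child $s(u)$ maximizes
$p_{\turn(u)}(s^w)$ over $w \in C(u)$.
\end{corollary}

\begin{proof}
By induction on the node $u$, $s^u \in \spe(G^u)$ iff the stated condition
holds at all non-leaf nodes of $G^u$. For a leaf both sides are true, and
the induction step is Theorem~\ref{thm:main} applied to $G^u$.
\end{proof}

A game is \bfe{without relevant ties} if for each non-leaf node $u$ no two
leaves of $G^u$ give player $\turn(u)$ the same payoff.

\begin{corollary} \label{cor:exists}
Let $G$ be a well-founded extensive game.
\begin{itemize}
\item[(i)] If for each player $j$ every non-empty subset of $p_j(Z)$ has a
greatest element, in particular if $G$ has finitely many outcomes, then $G$
has a subgame perfect equilibrium.
\item[(ii)] If $G$ is without relevant ties, then it has at most one subgame
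perfect equilibrium.
\end{itemize}
\end{corollary}

\begin{proof}
Both assumptions pass to the subgames and both claims hold for one-node
games. So by induction on the nodes we may assume that $v$ is not a leaf and
that the claim holds for all $G^w$ with $w \in C(v)$. In (i) the set $U$ is
then non-empty by the axiom of choice, and each $M(t)$ is non-empty by the
assumption. In (ii) the set $U$ has at most one element. So does each
$M(t)$, since different first moves lead to different leaves. In both cases
Theorem~\ref{thm:main} gives the claim.
\end{proof}

The \bfe{transference of decisionmaker indifference} (TDI) condition of Marx
and Swinkels \cite{MS97} requires that $p_j(r) = p_j(s)$ imply $p(r) = p(s)$
whenever $r$ is a $j$-deviation of $s$. Theorem~13 of \cite{AS21} is the
special case of the next result in which this implication is assumed for all
pairs $r,s$. The TDI version is conjectured in \cite{AS21}, and is obtained
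in \cite{AS23} for games with finitely many outcomes. The natural induction
does not need this restriction.

\begin{theorem}
In a well-founded extensive game that satisfies the TDI condition, any two
subgame perfect equilibria have the same outcome.
\end{theorem}

\begin{proof}
Let $s,r \in \spe(G)$. We show by induction on the node $u$ that
$p(s^u) = p(r^u)$. This is clear for a leaf. Otherwise let $j := \turn(u)$,
$x := s(u)$ and $y := r(u)$. By the induction hypothesis $p(s^w) = p(r^w)$
for all $w \in C(u)$. So by Corollary~\ref{cor:one} both $x$ and $y$
maximize $p_j(s^w)$ over $w \in C(u)$, and hence $p_j(s^x) = p_j(s^y)$.

Modify $s$ at the nodes above $u$ so that its play passes through $u$. The
resulting joint strategy has the outcome $p(s^x)$. Changing its move at $u$
to $y$ gives a $j$-deviation of it with the outcome $p(s^y)$. By the TDI
condition these outcomes coincide. Thus
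$p(s^u) = p(s^x) = p(s^y) = p(r^y) = p(r^u)$.
\end{proof}

\section{Win or lose and chess-like games}
\label{sec:win}

A two-player game is \bfe{chess-like} if its outcomes are among $(1,-1)$,
$(0,0)$ and $(-1,1)$. It is a \bfe{win or lose game} if moreover $(0,0)$
does not occur. A strategy \bfe{guarantees} $c$ if it gives its owner at
least $c$ against every strategy of the opponent, and is \bfe{winning} if it
guarantees $1$.

Theorems 14 and 17 of \cite{AS21} extend to well-founded games a result
attributed to Zermelo. Both can be read off from a single equilibrium, as
von Neumann and Morgenstern \cite{vNM44} did for finite games.

\begin{theorem}
In a well-founded chess-like game some player has a winning strategy, or
both players have strategies that guarantee $0$. In a well-founded win or
lose game exactly one player has a winning strategy.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:exists}(i) there is a Nash equilibrium $s$. Let
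$c := p_1(s)$. Every $2$-deviation $r$ of $s$ satisfies
$p_1(r) = -p_2(r) \geq -p_2(s) = c$, so the strategy of player 1 in $s$
guarantees $c$. Symmetrically, that of player 2 guarantees $-c$. The cases
$c = 1$, $c = -1$ and $c = 0$ give the first claim. In a win or lose game
$c \neq 0$, and the players cannot both have winning strategies, since these
could be played against each other.
\end{proof}

\section{Conclusions}

The recursive characterization of the subgame perfect equilibria in
well-founded games concerns a single node, and it can be proved by looking
at that node alone. Induction enters only in its applications, the one
deviation property among them. Infinite branching has no effect on the
proof. It does affect the statement, because an optimal first move may exist
for some families of equilibria in the subgames and not for others.

\end{document}
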